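\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Property}
\newtheorem{problem}{Problem}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\LL}{\mathbb L}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}

\title{The Ball is a Local Minimizer of Infinitely Many Dirichlet Eigenvalues under Diameter and Perimeter Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Among plane sets of given diameter, the disk is a local minimizer of the $k$-th Dirichlet-Laplace eigenvalue for only finitely many $k$. We prove that the opposite holds in every dimension $d\geq3$. For infinitely many $k$ the ball is a strict local minimizer, in the Hausdorff metric, among convex bodies of given diameter, constant width or surface area. The number of such indices up to $x$ is at least of order $x^{1/d}$. The proof selects eigenvalues for which one resonance stabilizes the ball. Lattice point estimates then show that, for most of them, the other resonances are too weak to destabilize it.
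\end{abstract}

\section{Introduction}

Many questions in spectral shape optimization have the form
\[
\min_{\Omega\in\mathcal A}\lambda_k(\Omega),
\]
where $\lambda_k$ is the $k$-th eigenvalue of the Dirichlet-Laplace operator and $\mathcal A$ is a class of subsets of $\R^d$ of prescribed size. The ball is the solution for $k=1$, and one would like to know how often it remains optimal as $k$ grows. We consider two constraints. Throughout, $B$ is the unit ball and $\Per$ is the surface area.

\begin{problem}[\bf Diameter constraint]\label{pb:diam}
Minimize $\lambda_k(\Omega)$ among convex bodies of diameter at most $2$.
\end{problem}

\begin{problem}[\bf Surface area constraint]\label{pb:per}
Minimize the scale invariant functional $\mathcal F_k(\Omega)=\lambda_k(\Omega)\Per(\Omega)^{2/(d-1)}$ among convex bodies.
\end{problem}

In \cite{BHL} Bogosel, Henrot and Lucardesi show that solutions of Problem \ref{pb:diam} have constant width. They also prove that the disk has non-negative second variation for exactly $17$ indices, the largest being $50$; see also \cite{FB}. Under an area constraint the list of indices for which the disk can be optimal is finite as well \cite{WK}, \cite{Berger}. In \cite[Section 6.2]{AB} Antunes and Bogosel study Problem \ref{pb:diam} numerically in dimension three. They often find the ball, but expect from the planar result that it is a minimizer only finitely many times, and they propose to study its local minimality.

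Two recent works treat local minimality in higher dimensions under a volume constraint. In \cite{DZ} the ball is shown to be a local minimizer of $\lambda_{d+1}$. In \cite{Baur} second variations of sums of eigenvalues are computed for $d=2,3$, and it is conjectured that they are positive infinitely often. We know of no earlier proof that the ball is a local minimizer of infinitely many Dirichlet-Laplace eigenvalues under any of these constraints.

A convex body $\Omega$ can be translated and rescaled so that its barycenter is the origin and its radial function is $1+h$, where $h$ has mean zero on $\mathbb S^{d-1}$. With this notation our main result is the following.

\begin{thm}\label{thm:main}
Let $d\geq3$. There are $c>0$ and a set $\mathcal K\subset\mathbb N$, with $\#(\mathcal K\cap[1,x])\geq cx^{1/d}$ for all large $x$, having the following property. For each $k\in\mathcal K$ there are $\eps_k,c_k>0$ such that every convex body $\Omega$ at Hausdorff distance at most $\eps_k$ from $B$ satisfies
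\begin{equation}\label{eq:main}
\mathcal F_k(\Omega)\geq\mathcal F_k(B)+c_k\|h\|_{H^1(\mathbb S^{d-1})}^2 .
\end{equation}
If moreover $\Omega$ has diameter at most $2$, in particular if it has constant width $2$, then $\lambda_k(\Omega)\geq\lambda_k(B)$, with equality only for translates of $B$.
\end{thm}

The paper has the following structure. Section \ref{sec:param} reduces \eqref{eq:main} to one inequality for each degree of spherical harmonics. These inequalities contain small divisors, namely the gaps between zeros of Bessel functions of different orders. Section \ref{sec:zeros} selects the eigenvalues and states the gap estimate which is needed. Section \ref{sec:lattice} develops the lattice point bounds, and Section \ref{sec:applic} applies them.

The proof rests on the following points:
\begin{itemize}
\item \emph{a stabilizing resonance which is absent in the plane}: for $d\geq3$, a perturbation of any odd degree between $3$ and $m$ couples the angular degree $m$ to the degree $m+3$. If an eigenvalue of degree $m+3$ lies just above one of degree $m$, this gives a large positive term in the second variation of the latter, in the normalization of Section \ref{sec:param}.
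\item \emph{a gap estimate for Bessel zeros}: the harmful divisors are controlled for most of the selected eigenvalues (Theorem \ref{thm:gap}).
\item \emph{a power saving beyond Huxley's bound}: there are about $X$ selected zeros of size $X$, while the general bound for rational points near a curve \cite{Huxley} allows $X^{1+\eps}$ exceptions. We gain a power of $X$ by applying quantitative nondivergence in a space of quadratic tensors (Section \ref{sec:quadric}).
\end{itemize}

We write $U\ll V$ for $U=O(V)$, and $U\asymp V$ for $U\ll V\ll U$. Constants may depend on $d$, and on $\eps$ when an arbitrary exponent $\eps>0$ appears. The positive constants $c,C$ may change from line to line.

\section{Radial function parametrization}\label{sec:param}

Put $\nu=d/2-1\geq1/2$ and give $\mathbb S^{d-1}$ its invariant probability measure. Let $\mathcal H_l$ be the space of spherical harmonics of degree $l$, let $\Pi_l$ be the projection onto it, and write $h_N=\Pi_Nh$. The $q$-th positive zero of $J_L$ is denoted by $j_{L,q}$. The eigenvalues of $B$ are the numbers $j_{l+\nu,q}^2$, with angular parts in $\mathcal H_l$. We always write
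\[
L=l+\nu,\qquad M=m+\nu,\qquad j=j_{M,p},
\]
where $j^2$, with $m\geq1$, is the eigenvalue under study.

\subsection{Products of spherical harmonics}

Let $P_l$ be the Gegenbauer polynomial of index $\nu$ with $P_l(1)=1$, and define $w_N(l)$ by $P_mP_N=\sum_lw_N(l)P_l$. For an orthonormal basis $Y_1,\dots,Y_{d_m}$ of $\mathcal H_m$, the addition theorem and the Funk--Hecke formula give
\begin{equation}\label{eq:avg}
\frac1{d_m}\sum_i\|\Pi_l(hY_i)\|_2^2=\sum_Nw_N(l)\|h_N\|_2^2 .
\end{equation}

\begin{prop}\label{prop:weights}
Let $N\geq1$. The number $w_N(l)$ is positive if $|m-N|\leq l\leq m+N$ and $l+m+N$ is even, and is zero otherwise. Moreover
\[
\Big(\sum_lw_N(l)^3\Big)^{1/3}\ll\min(m,N)^{-1/2},\qquad
w_N(m+3)\gg\frac1N\quad\text{for odd }N\in[3,m].
\]
\end{prop}

\emph{Proof:} Let $N_-=\min(m,N)$ and $N_+=\max(m,N)$. Dougall's formula \cite[18.18.22]{DLMF} shows that only $l=m+N-2i$ with $0\leq i\leq N_-$ occurs, and that
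\[
w_N(l)=\frac{l+\nu}{l+i+\nu}\,\frac{\gamma_i\gamma_{m-i}\gamma_{N-i}}{\gamma_{l+i}}\,\frac{\gamma'_{l+i}}{\gamma'_m\gamma'_N},
\qquad \gamma_n=\frac{(\nu)_n}{n!},\quad\gamma'_n=\frac{(2\nu)_n}{n!}.
\]
Put $Z=(l+i)(i+1)(m-i+1)(N-i+1)$. By Stirling's formula,
\[
w_N(l)\asymp\frac{l+1}{\sqrt Z}\Big(\frac{Z}{m^2N^2}\Big)^{\nu-1/2}.
\]
We have $Z\ll m^2N^2$ and $(l+1)^2\ll(l+i)(N_+-i+1)$. Hence $w_N(l)\ll((i+1)(N_--i+1))^{-1/2}$, which gives the first bound. In the second bound $i=(N-3)/2$, so $Z\asymp m^2N^2$. \hfill$\square$

\begin{rem}
In the plane $\cos m\theta\cos N\theta$ contains only the degrees $|m\pm N|$, so the second bound fails. This is the reason for the difference with \cite{BHL}.
\end{rem}

\subsection{A criterion for local minimality}

Suppose that $J_L(j)\neq0$ for all $l\neq m$. Define
\[
b_l=\frac12+\frac{jJ_L'(j)}{J_L(j)}\quad(l\neq m),\qquad
\tau_N=\sum_{l\neq m}w_N(l)\,b_l\quad(N\text{ odd or }N>2m).
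\]
For these $N$ we have $w_N(m)=0$. The second variation computed below is classical in the plane \cite{WK}, and appears in \cite{Baur} for $d=3$ and in \cite{DZ} for $m=1$. The idea of combining its trace with the first order splitting is also used in \cite{WK}, \cite{DZ}.

\begin{prop}\label{prop:crit}
Assume that $\tau_N\geq-N^2/(4(d-1))$ for every $N\geq3$ which is odd or larger than $2m$. Let $k$ be the last index with $\lambda_k(B)=j^2$. Then \eqref{eq:main} holds in a Hausdorff neighborhood of $B$.
\end{prop}

\emph{Proof:} In this proof constants may depend on $k$. Put $\beta=\|h\|_{W^{1,\infty}}$ and $\rho=\|h\|_{H^1}$. By convexity, $\beta\to0$ as $\Omega\to B$ \cite{Fuglede}. We have $h_0=0$, and the barycenter condition gives $\|h_1\|_2\ll\rho^2$.

\emph{Reduction to a matrix.} Pull back the Dirichlet form and the $L^2$ product by the map $x\mapsto(1+h(x/|x|))x$. This gives forms $\mathfrak a_h,\mathfrak m_h$ on $H^1_0(B)$ whose coefficients are smooth functions of $x/|x|$, $h$ and $\nabla h$. Let $E$ be the eigenspace of $j^2$. By the min-max principle the eigenvalues issuing from $j^2$ are $j^2+O(\beta)$. For $\lambda$ in this range, decompose $\mathfrak a_h-\lambda\mathfrak m_h$ along $E\oplus E^\perp$, and recall that elements of $E$ are smooth on $\overline B$.
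\begin{itemize}
\item The block on $E^\perp$ is a fixed invertible operator plus $O(\beta)$.
\item The off-diagonal block is a term of norm $O(\rho)$, linear in $h$ and independent of $\lambda$, plus $O(\beta\rho)$.
\item On $E$, both forms differ from their second order Taylor polynomials by $O(\beta\rho^2)$.
\end{itemize}
After congruence by $(\mathfrak m_h|_E)^{-1/2}$, the Schur complement on $E$ is therefore
\[
(j^2-\lambda)I+T_1(h)+T_2(h)+O(\beta\rho^2),
\]
where $T_1$ is linear, $T_2$ is quadratic and both are continuous on $H^1$. The number of eigenvalues below $\lambda$ is the negative index of this matrix plus a fixed integer. So the perturbed eigenvalues are those of $j^2I+T_1(h)+T_2(h)$, up to $O(\beta\rho^2)$.

\emph{The first two variations.} Hadamard's formula gives $T_1(h)=-2j^2(\int hY_iY_{i'})_{i,i'}$, which has trace zero. By rotation invariance, $\operatorname{tr}T_2(h)$ is a linear combination of the $\|h_N\|_2^2$.

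Let $h\in\mathcal H_N$ with $N$ odd or $N>2m$. Then $\Pi_m(hY)=0$ for $Y\in\mathcal H_m$, so $T_1(h)=0$. For the radial functions $1+sh$ take analytic branches of eigenpairs \cite[Chapter VII]{Kato},
\[
j^2+s^2\lambda^{(2)}+\cdots,\qquad u_0+su_1+s^2u_2+\cdots,
\]
normalized so that the functions $Y=\partial_nu_0$ form an orthonormal basis of $\mathcal H_m$. In $B$ we have $(\Delta+j^2)u_1=0$ and $(\Delta+j^2)u_2=-\lambda^{(2)}u_0$. On the sphere,
\[
u_1=-hY,\qquad u_2=-h\,\partial_nu_1+\tfrac{d-1}2h^2Y .
\]
The Dirichlet-to-Neumann map of $\Delta+j^2$ acts on $\mathcal H_l$ as $b_l-(d-1)/2$. Green's formula and Rellich's identity give
\[
\frac{\lambda^{(2)}}{2j^2}=\int_{\mathbb S^{d-1}}u_2Y=\sum_{l\neq m}b_l\|\Pi_l(hY)\|_2^2 .
\]
By \eqref{eq:avg}, $\operatorname{tr}T_2(h)=2j^2d_m\tau_N\|h\|_2^2$.

\emph{Conclusion.} Return to the given $h$. Expanding the surface area gives
\[
\Big(\frac{\Per\Omega}{\Per B}\Big)^{2/(d-1)}=1+\sum_N\Big(d-2+\frac{N(N+d-2)}{d-1}\Big)\|h_N\|_2^2+O(\beta\rho^2).
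\]
Let $\bar\lambda$ be the mean of the perturbed eigenvalues, and let $h_e=h_2+h_4+\dots+h_{2m}$. For small $\beta$ the hypothesis on $\tau_N$ yields
\[
\frac{\mathcal F_k(\Omega)}{\mathcal F_k(B)}-1\geq\frac{\lambda_k(\Omega)-\bar\lambda}{j^2}+c_0\rho^2-C\|h_e\|_2^2,\qquad c_0>0.
\]
By \eqref{eq:avg} with $l=m$ we have $\|T_1(h)\|\gg\|h_e\|_2$. Since $T_1(h)$ has trace zero, the first term on the right is at least $c\|h_e\|_2-C\rho^2$. That term is also non-negative, so it is at least $\vartheta(c\|h_e\|_2-C\rho^2)$ for every $\vartheta\in[0,1]$. Fix $\vartheta>0$ with $\vartheta C\leq c_0/2$. For small $\beta$ the right side is then at least $c_0\rho^2/2$. \hfill$\square$

Let $\Delta_l$ be the distance from $j$ to the first zero of $J_L$ in $[j,\infty)$.

\begin{prop}\label{prop:b}
If $L\geq j$ then $J_L(j)>0$ and $b_l>0$. If $L<j$ and $\Delta_l>0$ then $b_l\geq-j/\Delta_l$.
\end{prop}

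\emph{Proof:} The function $J_L$ is positive and increasing on $(0,L]$. For $L<j$, the logarithmic derivative $y$ of $\sqrt xJ_L(x)$ satisfies $y'=-y^2-1+(L^2-\frac14)/x^2\leq-y^2$ on $[j,j+\Delta_l)$. If $y(j)<0$, then $1/y$ stays negative on this interval and has derivative at least $1$. Hence $y(j)\geq-1/\Delta_l$, and $b_l=jy(j)$. \hfill$\square$

\section{Zeros of Bessel functions}\label{sec:zeros}

\subsection{Asymptotic formulas}

For $L=x\cos\alpha$ with $0<\alpha\leq\pi/2$, put
\[
\Xi(x,L)=x\sin\alpha-L\alpha\asymp x\alpha^3,\qquad e(\alpha)=\frac{5-2\sin^2\alpha}{24\sin^3\alpha}.
\]
The function $\Xi$ is homogeneous of degree one, with $\partial_x\Xi=\sin\alpha$, $\partial_L\Xi=-\alpha$ and $\partial_L^2\Xi=1/(x\sin\alpha)$. We need the expansions of Debye and Olver in the following uniform form.

\begin{prop}\label{prop:zeros}
Let $x=j_{L,q}$ be large, $L=x\cos\alpha$ and $r=q-\frac14$. Then $q\asymp x\alpha^3$ and
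\begin{align}
\Xi(x,L)&=\pi r+e(\alpha)/x+O(q^{-2}),\label{eq:debye}\\
\Xi(x,L)&=\pi(r+\sigma_q)+O(\alpha/x),\label{eq:olver}
\end{align}
where $\sigma_q=5/(72\pi^2r)+O(q^{-3})$ does not depend on $L$.
\end{prop}

\emph{Proof:} Put $w=\sqrt{x^2-L^2}$. As a function of $\xi=\Xi(x,L)$, $W=\sqrt wJ_L$ satisfies $W''+(1+\psi)W=0$. Here $\psi=x^2(x^2+4L^2)/(4w^6)\asymp\xi^{-2}$ is decreasing, and $\frac12\int_\xi^\infty\psi=e(\alpha)/x$. The Pr\"ufer angle of $W$ satisfies $\varphi'=1+\psi\sin^2\varphi$. By the asymptotics of $J_L$ and of its large zeros, we may take $\varphi-\xi\to\pi/4$ at infinity and $\varphi=\pi q$ at $j_{L,q}$. At this zero,
\[
\xi=\pi r+\int_\xi^\infty\psi\sin^2\varphi=\pi r+\frac{e(\alpha)}x-\frac12\int_\xi^\infty\psi\cos2\varphi .
\]
The first equality gives $\xi\asymp q$. Insert $1=\varphi'-\psi\sin^2\varphi$ in the last integral and integrate by parts. The integral is $O(\psi(\xi))$, which proves \eqref{eq:debye}.

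Define $\sigma_q$ by $\pi(r+\sigma_q)=\frac23|a_q|^{3/2}$, where $a_q$ is the $q$-th zero of the Airy function. Its expansion is in \cite[\S9.9(iv)]{DLMF}. For $\alpha\geq1$, \eqref{eq:olver} follows from \eqref{eq:debye}. For $\alpha<1$ we have $L\asymp x$. Olver's expansion \cite[\S10.21(viii)]{DLMF} then gives $j_{L,q}=x_*+O(1/L)$ uniformly in $q$, where $\Xi(x_*,L)=\frac23|a_q|^{3/2}$. \hfill$\square$

\subsection{Choice of the eigenvalues}

We use zeros with $\alpha$ close to $\pi/3$, which correspond to triangular billiard orbits. For a pair $(m,p)$ put
\[
\kappa=\frac{2\pi}{\sqrt3},\qquad t=\frac M3+p-\frac14,\qquad z=\kappa t-2M .
\]
Fix $D\in(0,1/10)$, and let $X$ be large in terms of $D$. Implied constants do not depend on $D$ unless this is indicated. A \emph{candidate} is a pair $(m,p)$ with
\[
X\leq m\leq2X,\qquad 3-2D\leq z\leq3-D .
\]
A candidate is determined by $t$. Since $\kappa$ is irrational, Weyl's equidistribution theorem shows that there are $(1+o(1))DX/\kappa$ candidates.

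\begin{prop}\label{prop:cand}
If $M\asymp X$ and $z=O(1)$, then
\begin{equation}\label{eq:cand}
j_{M,p}=\kappa t+\frac1{\kappa t}\Big(\frac7{27}-\frac{z^2}6\Big)+O(X^{-2}).
\end{equation}
Every candidate satisfies $b_{m+3}\gg X^2/D$.
\end{prop}

\emph{Proof:} Taylor's formula at $L=\kappa t/2$ gives
\[
\Xi(\kappa t,M)=\pi\Big(p-\frac14\Big)+\frac{z^2}{4\sqrt3\,\kappa t}+O(X^{-2}).
\]
Comparing with \eqref{eq:debye}, where $e(\pi/3)=7/(18\sqrt3)$, gives \eqref{eq:cand}. Since $J_M(j)=0$, the recurrence relations give
\[
b_{m+3}=\frac{2(M+1)j^2}{(2M+3)^2-1-j^2}-M-\frac52 .
\]
For a candidate the denominator is positive and of order $DX$. \hfill$\square$

Thus $j^2$ lies just below the threshold $4(M+1)(M+2)$, which also appears in \cite[Lemma 3.11]{BHL}. Equivalently, $J_{M+3}$ has a zero just \emph{below} $j$. The harmful zeros are those just above $j$, and they are controlled by the next result, proved in Section \ref{sec:gaps}.

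\begin{thm}\label{thm:gap}
Put $N_*=(X^2/D)^{1/3}$ and $\delta_n=X(|n|+N_*)^{-5/2}$. There is a constant $C$, independent of $D$, such that as $X\to\infty$
\begin{equation}\label{eq:gap}
\sum_{\text{\rm candidates}}\ \sum_{l\neq m,\ L<j}\min\Big\{1,\Big(\frac{\delta_{l-m}}{\Delta_l}\Big)^{3/2}\Big\}\leq CD^{3/2}X+o(X).
\end{equation}
A term with $\Delta_l=0$ is understood to equal $1$.
\end{thm}

\section{Lattice point framework}\label{sec:lattice}

The numbers $t,L,r,M$ all belong to $\LL=\frac1{12}\Z$. By Mahler's transcendence measure for $\pi$ \cite{Mahler}, every non-zero integer polynomial $P$ of bounded degree and height at most $H$ satisfies
\begin{equation}\label{eq:mahler}
|P(\kappa)|\gg H^{-C}.
\end{equation}
Indeed, $P(\kappa)P(-\kappa)$ is a polynomial in $\pi$ with rational coefficients.

Successive minima are denoted by $\mu_i$. For a lattice $\Lambda\subset\R^3$ of covolume $\asymp1$, let $A(\Lambda)$ be the number of its points in the unit ball. The geometry of numbers gives
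\begin{equation}\label{eq:gon}
A(\Lambda)\asymp\frac1{\mu_1(\Lambda)}+\frac1{\mu_1(\Lambda)\mu_2(\Lambda)}\asymp\frac1{\mu_1(\Lambda)}+\frac1{\mu_1(\Lambda^*)} .
\end{equation}
Using another fixed radius changes $A$ by a bounded factor. Any ball of radius $\varrho\geq1$ contains $O(\varrho^3A(\Lambda))$ lattice points.

\subsection{Points near a cone}

Let $f\in C^2[0,1]$ satisfy $f''\asymp1$ and $|f|+|f'|\ll1$. For $\tau\in[0,1]$ and a real scale $k>0$ put
\[
g_{\tau,k}v=\Big(\frac{v_1}k,\ v_2-\tau v_1,\ k\big(v_3-f(\tau)v_1-f'(\tau)(v_2-\tau v_1)\big)\Big),\qquad
\bar A(k)=\int_0^1A(g_{\tau,k}\Lambda)\,d\tau .
\]
Such lattices were used by Elkies \cite{Elkies}. The next proof follows the method of Eskin, Margulis and Mozes \cite{EMM}.

\begin{prop}\label{prop:mean}
If $1\ll k_0\ll k$ then $\bar A(k)\ll k^\eps\bar A(k_0)$.
\end{prop}

\emph{Proof:} Let $k,b\geq1$, and cut $[0,1]$ into $\lceil k\rceil$ equal intervals. On one of them, with left endpoint $\tau_0$, put $\Lambda'=g_{\tau_0,k}\Lambda$ and $\sigma=k(\tau-\tau_0)$. Then $g_{\tau,bk}=\tilde g_{\sigma,b}\,g_{\tau_0,k}$, where $\tilde g$ is associated to
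\[
\tilde f(\sigma)=k^2\big(f(\tau)-f(\tau_0)-f'(\tau_0)(\tau-\tau_0)\big).
\]
This function satisfies the same hypotheses as $f$, and $\|\tilde g_{\sigma,b}^{\pm1}\|\ll b$.

Let $u$ be a unit vector. The third coordinate of $\tilde g_{\sigma,b}u$ is $b\psi(\sigma)$, with $\psi(0)=u_3$ and $\psi'=-(u_2-\sigma u_1)\tilde f''$. For the dual action, the first coordinate is $b\psi$ with $\psi=u_1+u_2\sigma+u_3\tilde f$. In both cases the set $\{|\psi|\leq\delta\}$ has measure $O(\sqrt\delta)$. Indeed, either $|\psi|\geq1/2$ everywhere, or $\psi$ has at most two intervals of monotonicity and $|\psi'|\geq\sqrt\delta$ outside an interval of length $O(\sqrt\delta)$. The image of $u$ always has length $\gg1/b$. So the mean of its inverse length is $\ll\int_0^b(by)^{-1/2}dy\ll1$.

Apply this to the direction of a shortest vector of $\Lambda'$. Lattice vectors in other directions have images of length $\gg\mu_2(\Lambda')/b\gg b^{-1}A(\Lambda')^{-1/2}$. The same holds for the dual lattice. By \eqref{eq:gon}, the mean of $A(\tilde g_{\sigma,b}\Lambda')$ is
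\[
\ll A(\Lambda')+bA(\Lambda')^{1/2}\ll A(\Lambda')+b^2 .
\]
Hence $\bar A(bk)\leq C\bar A(k)+Cb^2$, with $C$ independent of $b$. Choose $b$ with $b^\eps\geq2C$ and iterate, using $\bar A\geq1$. \hfill$\square$

We deduce a version of Huxley's bound \cite{Huxley} for short arcs.

\begin{prop}\label{prop:sector}
Let $1\ll J\ll S\ll N\ll X$ and $K=(XNS)^{1/3}$. On $I=[y_1,y_1+N/X]$ let $g$ satisfy $g\asymp S/X$, $|g'|\ll S/N$ and $g''\asymp SX/N^2$. Put
\[
\mu=K\min_{(t,L)\in\LL^2\setminus\{0\}}\max\{|t|/X,\ |L-y_1t|/N\}.
\]
For any real $s_0,\sigma$, the number of $(t,L,s)\in\LL^3$ with
\[
t\asymp X,\quad L/t\in I,\quad|tg(L/t)-s_0|\ll S/J,\quad|s-tg(L/t)-\sigma|\ll JS/K^2
\]
is $\ll X^\eps K\big(1+S/(K\mu)\big)$.
\end{prop}

\emph{Proof:} Let $\Lambda$ be the lattice of all $v=K(t/X,(L-y_1t)/N,s/S)$ with $(t,L,s)\in\LL^3$, and let $f(\tau)=(X/S)g(y_1+\tau N/X)$. Put $k=K/J$ and $k_0=K/S$.

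Cut $[0,1]$ into intervals of length $\asymp1/K$. Consider the points to be counted for which $v_2/v_1$ lies in one interval, and let $\tau$ belong to that interval. The third condition confines $v_1$ to an interval of length $O(k)$. The second coordinate of $g_{\tau,k}v$ is $O(1)$, and the third is $kK\sigma/S+O(1)$. So these points are mapped into a ball of bounded radius, and the total number of points is $\ll K\bar A(k)\ll X^\eps K\bar A(k_0)$.

Vectors with $v_3\neq0$ satisfy $|v|\gg k_0$, hence $|g_{\tau,k_0}v|\gg1$. To bound $\bar A(k_0)$ it is therefore enough to count vectors with $v_3=0$. These form a plane lattice of covolume $\asymp1/k_0$ and minimum $\asymp\mu\gg1/X$. It has $O(\varrho/\mu+k_0\varrho^2)$ non-zero points of length at most $\varrho$.

For such a vector put $\psi=fv_1+f'(v_2-\tau v_1)$, so that $\psi'=f''(v_2-\tau v_1)$. Since $f\asymp1$, we have $|\psi|+|\psi'|\gg|v|$. If $|g_{\tau,k_0}v|\leq1$, then $|v|\ll1$ and $|\psi|\leq1/k_0$. The last inequality holds on a set of $\tau$ of measure $O(1/(k_0|v|))$. Summing over $v$ gives $\bar A(k_0)\ll1+(\log X)/(k_0\mu)$. \hfill$\square$

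\subsection{Points near a moving quadric}\label{sec:quadric}

For $v=(t,L,r,M)\in\LL^4$, $\theta\in[0,\pi/2]$ and $K\geq1$ define
\[
G_{\theta,K}v=(u_1,u_2,u_3,z)=\Big(\frac{\kappa t}K,\ \kappa t\cos\theta-L,\ K(\kappa t\sin\theta-L\theta-\pi r),\ \kappa t-2M\Big).
\]
The determinant of $G_{\theta,K}$ is a non-zero constant. Put
\[
Q_\theta=u_1u_3\sin\theta+\frac{u_2^2}2,\qquad
F_\theta=Q_\theta\sin^2\theta-\frac{z^2}6\sin^4\theta,\qquad
a(\theta)=\frac{5-2\sin^2\theta}{24}-\frac7{27}\sin^4\theta .
\]
We have $|a(\theta)|\asymp|\theta-\pi/3|$, and for fixed $v$
\begin{equation}\label{eq:slow}
\frac d{d\theta}\,Q_\theta(G_{\theta,K}v)=u_1u_3\cos\theta .
\end{equation}
A very small gap will produce a lattice point close to the quadric $F_\theta=a(\theta)$. To show that such points are rare, we start with an expansion lemma in the spirit of \cite{Shah}. Let $n(x_1,x_2,x_3)$ be the lower triangular unipotent matrix with entries $x_1,x_2,x_3$ in positions $(2,1)$, $(3,2)$, $(3,1)$. Put $n_\theta=n(-\cos\theta,\theta,-\sin\theta)$ and $d_K=\diag(1/K,1,K)$.

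\begin{prop}\label{prop:expand}
Let $U$ be a finite dimensional representation of $SL_3(\R)$ with no non-zero invariant vector, and let $I$ be an interval. Then $\sup_{\theta\in I}|d_Kn_\theta w|\gg_{U,I}K|w|$ for all $w\in U$ and $K\geq1$.
\end{prop}

\emph{Proof:} We may assume that $U$ is irreducible. The weights of $d_K$ are integers in $[-b,b]$ for some $b\geq1$, and the weight $b$ has multiplicity one. Let $\chi$ be the corresponding coordinate. By equivalence of norms, it suffices to exclude a vector $w\neq0$ such that $n_\theta w$ has no component of positive weight for any $\theta\in I$.

For such a vector, the same holds for all real $\theta$ by analyticity. Adding multiples of $2\pi$ to $\theta$, we see that it holds for $n(x)w$ on the whole cylinder $\Sigma=0$, where $\Sigma=x_1^2+x_3^2-1$.

The polynomial $P(x)=\chi(n(x)w)$ is non-zero, because the translates of $\chi$ by the matrices $n(x)$ span $U^*$. If $x_1,x_2,x_3$ have degrees $1,1,2$, its degree is at most $2b$. Left multiplication by $n(0,s,0)$ is generated by $\mathcal D=\partial_2+x_1\partial_3$, and the corresponding operator on $U$ raises weights by one. Hence $\mathcal D^iP$ vanishes on the cylinder for $i<b$. Since $\Sigma$ is irreducible and does not divide $\mathcal D\Sigma=2x_1x_3$, it follows that $\Sigma^b$ divides $P$. This is impossible, as $\Sigma^b$ has degree $4b$. \hfill$\square$

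\begin{prop}\label{prop:KM}
Let $K,H\geq1$ and $0<\omega\leq1$. The set of $\theta\in[0,\pi/2]$ for which some non-zero $u\in G_{\theta,K}\LL^4$ satisfies
\[
|u|\leq H,\qquad\min\{|F_\theta(u)|,\ |F_\theta(u)-a(\theta)|\}\leq\omega
\]
has measure $\ll H^C(\omega+1/K)^c$.
\end{prop}

\emph{Proof:} We use the following case of the theorem of Kleinbock and Margulis \cite[Theorem 5.2 and Proposition 3.4]{KM}. Let $\Phi_\theta\in GL_{11}(\R)$ have entries in a fixed finite dimensional space of entire functions. Suppose that, on each fixed interval $I$, $\sup_I|\Phi_\theta w|\gg_I1$ for all non-zero decomposable $w\in\bigwedge^i\Z^{11}$, $1\leq i\leq11$. Then the set of $\theta\in[0,\pi/2]$ with $\mu_1(\Phi_\theta\Z^{11})\leq\delta$ has measure $O(\delta^c)$.

Let $V=\operatorname{Sym}^2\R^4\oplus\R\simeq\R^{11}$. Linear maps of $\R^4$ act on $V$, trivially on the last summand, and on its exterior powers. Let $f_\theta$ be the linear form on $V$ with $f_\theta(u\otimes u,u_0)=F_\theta(u)-a(\theta)u_0$. Its norm is $\asymp1$. Put
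\[
R=\min(1/\omega,\sqrt K),\qquad\Psi_\theta=(I+Rf_\theta f_\theta^{\mathsf T})\,G_{\theta,K}.
\]
If $\theta$ is in the set to be measured, then $\mu_1(\Psi_\theta\Z^{11})\ll H^2$. It is therefore enough to prove, for some $c_1>0$ and all $I,w$ as above, that
\begin{equation}\label{eq:cov}
\sup_I|\Psi_\theta w|\gg_IR^{c_1}.
\end{equation}
Indeed, the theorem then applies to $\Phi_\theta=R^{-c_1/11}\Psi_\theta$. Writing $\iota$ for contraction, we have
\[
|\Psi_\theta w|\gg|G_{\theta,K}w|+R\,|\iota_{f_\theta}G_{\theta,K}w| .
\]

The map $G_{\theta,K}$ is $Tv=(t,L,r,\kappa t-2M)$, followed by $\diag(1,-1,-1)\,d_Kn_\theta\diag(\kappa,1,\pi)$ on the first three coordinates. Write $Tw=w'+w''$, where $w'$ is invariant under $SL_3(\R)$ and $w''$ lies in the sum of the non-trivial irreducible components. This splitting is defined over $\mathbb Q$ and is preserved by $GL_3(\R)$. Property \ref{prop:expand} gives
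\[
\sup_I|G_{\theta,K}w|\gg|w'|+K|w''|\gg|w| .
\]
This proves \eqref{eq:cov} when $|w|\geq R^{c_1}$, so assume $|w|<R^{c_1}$. The coordinates of $w''$ are polynomials in $\kappa$ with bounded degree, bounded denominators and height $O(|w|)$. If $w''\neq0$, then \eqref{eq:mahler} gives $K|w''|\gg R^{2-Cc_1}$, which is enough for small $c_1$.

Suppose finally that $w''=0$. Then $Tw$ represents an invariant subspace $W$ of
\[
V=\operatorname{Sym}^2\R^3\oplus(\R^3\cdot e_4)\oplus\R e_4^2\oplus\R ,
\]
and $G_{\theta,K}w$ is $Tw$ times a constant of absolute value $\asymp1$. The form $f_\theta$ is a combination of the four coordinates $u_1u_3$, $u_2^2$, $z^2$, $u_0$, whose coefficients are linearly independent functions of $\theta$. If all four coordinates vanished on $W$, invariance would force $W=\R^3\cdot e_4$. Then $T^{-1}W=\{\kappa t=2M\}\cdot e_4$ would not be rational, although it is represented by $w$. So one of the four contractions of $Tw$ is non-zero, and by \eqref{eq:mahler} its norm is $\gg R^{-Cc_1}$. Thus $\sup_I|\Psi_\theta w|\gg R^{1-Cc_1}$, and \eqref{eq:cov} follows for small $c_1$. \hfill$\square$

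A single $\theta$ may carry many lattice points. The next result takes this multiplicity into account.

\begin{prop}\label{prop:bulk}
Let $H\geq10$ and $\Theta=\{\theta\in[1/H,\pi/2]:|\theta-\pi/3|\geq1/H\}$. Let $\mathcal N(\theta)$ be the number of non-zero $u\in G_{\theta,X}\LL^4$ with $|u|\leq H$ and $|F_\theta(u)-a(\theta)|\leq X^{-1/3}$. Then
\[
\int_\Theta\mathcal N(\theta)\,d\theta\ll H^CX^{-c}.
\]
\end{prop}

\emph{Proof:} Let $\Lambda_{\theta,K}$ be the projection of $G_{\theta,K}\LL^4$ on the first three coordinates. Up to signs, these coordinates are $g_{\cos\theta,K}(\kappa t,L,\pi r)$ for $f(y)=\Xi(1,y)$. On a dyadic range $\theta\asymp\alpha\geq1/H$, rescale the interval to $[0,1]$ and divide $f$ by $\alpha^3$. This costs a factor $H^C$, so Property \ref{prop:mean} gives
\begin{equation}\label{eq:meanA}
\int_\Theta A(\Lambda_{\theta,K})\,d\theta\ll H^CK^\eps .
\end{equation}
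Let $\mu_i(\theta)$ be the successive minima of $\Gamma=G_{\theta,X}\LL^4$. On $\Theta$, the eigenvalues of the forms $Q_\theta$ on $\R^3$ and $F_\theta$ on $\R^4$ have absolute value $\gg H^{-4}$.

\emph{Step 1: one short vector.} We claim that for small $\zeta>0$
\begin{equation}\label{eq:tail}
|\{\theta\in\Theta:\mu_1(\theta)\leq\zeta\}|\ll H^CX^\eps\zeta^{1+c}.
\end{equation}
Put $K=\zeta X$, and suppose that $0<|G_{\theta,X}v|\leq\zeta$. Then $t\neq0$, since otherwise $L,r,M$ would vanish too. Also $|\kappa t-2M|\leq\zeta$, so \eqref{eq:mahler} gives $K\geq|t|\gg1/\omega$, where $\omega=\zeta^{c_2}$ for some $c_2\in(0,1)$. We have
\[
G_{\theta,K}v=(O(1),O(\zeta),O(\zeta^2),O(\zeta)).
\]
By \eqref{eq:slow}, for $|\theta'-\theta|\ll1/K$ the vector $G_{\theta',K}v$ is bounded, and $Q_{\theta'}$ and $F_{\theta'}$ are $O(\omega)$ on it. Cut $\Theta$ into intervals of length $\asymp1/K$, and call an interval active if it meets the set in \eqref{eq:tail}. By Property \ref{prop:KM}, the active intervals have total length $O(\omega^c)$.

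Fix a point $\theta_0$ in an active interval, and let $A=A(\Lambda_{\theta_0,K})$. Let $\mathcal P$ be the set of primitive $u\in\Lambda_{\theta_0,K}$ with $|u|\ll1$ and $|Q_{\theta_0}(u)|\ll\omega$. Each $v$ as above projects to a non-zero multiple of some $u\in\mathcal P$. As $\theta$ varies, the third coordinate of this lattice vector has derivatives $u_2$ and $-u_1\sin\theta$ with respect to $K\theta$. It is therefore $O(\zeta^2)$ on a proportion $\ll H^C\zeta|u|^{-1/2}$ of the interval. Moreover
\begin{equation}\label{eq:prim}
\sum_{u\in\mathcal P}|u|^{-1/2}\ll A^{1/2}+H^C\omega^{1/4}A .
\end{equation}
To see this, note that $|u|\gg1/A$. The bound is clear if $\mathcal P$ lies on a line. It is also clear if $\mathcal P$ spans $\R^3$, since then $A\ll1$. Otherwise $\mathcal P$ lies in a plane lattice of covolume $\gg1/A$. A sector of radius $\varrho$ and angle $\phi$ contains $O(1+A\varrho^2\phi)$ primitive vectors, because consecutive ones span disjoint triangles of area $\gg1/A$. The restriction of $Q_{\theta_0}$ to any plane has norm $\gg H^{-C}$. So the vectors of $\mathcal P$ with $|u|\geq\omega^{1/4}$ lie in $O(1)$ sectors of angle $O(H^C\omega^{1/4})$. Summing over dyadic $\varrho$, with $\phi=2\pi$ for $\varrho<\omega^{1/4}$, gives \eqref{eq:prim}.

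Now sum over the active intervals. The Cauchy--Schwarz inequality and \eqref{eq:meanA} give \eqref{eq:tail}.

By Property \ref{prop:KM}, the set $\{\mathcal N>0\}$ has measure $\ll H^CX^{-c}$. Splitting at $\mu_1=1/Z$, where $Z$ is a small power of $X$, and using \eqref{eq:tail}, we obtain
\begin{equation}\label{eq:inv}
\int_{\Theta\cap\{\mathcal N>0\}}\frac{d\theta}{\mu_1(\theta)}\ll H^C(ZX^{-c}+X^\eps Z^{-c})\ll H^CX^{-c_3}
\end{equation}
for some $c_3\in(0,1)$. Put $Y=X^{c_3/4}$. Where $\mu_2>1/Y$ we have $\mathcal N\ll H^4Y^3/\mu_1$. By \eqref{eq:inv}, this part of the integral is $\ll H^CX^{-c_3/4}$.

\emph{Step 2: two short vectors.} Suppose that $\mu_2(\theta)\leq1/Y$. Let $\Gamma'\subset\Gamma$ be generated by two independent vectors of length at most $1/Y$, and let $e_1,e_2$ be an orthonormal basis of its plane $\Pi$. For $|u|\leq H$, we claim that the polynomial
\[
(x_1,x_2)\mapsto F_\theta(u+x_1e_1+x_2e_2)-a(\theta)
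\]
has a coefficient of size $\gg H^{-C}$. Suppose that all its coefficients are at most $\delta\leq1$. Take a unit vector $e'$ orthogonal to $e_1,e_2,u$. The Gram determinant of $F_\theta$ on $e_1,e_2,u,e'$ is $O(H^C\delta)$, and it equals $\det F_\theta\cdot\operatorname{dist}(u,\Pi)^2$. Thus $\operatorname{dist}(u,\Pi)$, $F_\theta(u)$ and $a(\theta)$ are in turn $O(H^C\sqrt\delta)$. Since $|a(\theta)|\gg1/H$, the claim follows.

Attach a fundamental cell of $\Gamma'$ to each point of $u+\Gamma'$ counted by $\mathcal N(\theta)$. On these cells $|F_\theta-a(\theta)|\ll H/Y$. By the sublevel estimate for quadratic polynomials, their total area is $\ll H^CY^{-1/2}$. The cells of all points of $u+\Gamma'$ in the ball of radius $2H$ have total area $\gg1$. Summing over the cosets which meet the ball of radius $H$ gives
\[
\mathcal N(\theta)\ll H^CY^{-1/2}\,\#\{u\in\Gamma:|u|\leq2H\}\ll H^CY^{-1/2}A(\Lambda_{\theta,X}).
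\]
The result now follows from \eqref{eq:meanA}. \hfill$\square$

\section{Applications}\label{sec:applic}

\subsection{Gaps between Bessel zeros}\label{sec:gaps}

\emph{Proof of Theorem \ref{thm:gap}:} Write $n=l-m$ and $r=q-\frac14$. Fix small constants $\bar\delta>0$ and $\eta\in(0,1/50)$. The terms of \eqref{eq:gap} with $\Delta_l>\bar\delta$ contribute $O(X\sum_n\delta_n^{3/2})=o(X)$.

For $\delta\leq\bar\delta$, a \emph{$\delta$-resonance} is a candidate together with a pair $(l,q)$ such that $l\neq m$, $L<j$ and $0\leq j_{L,q}-j\leq\delta$. It is determined by $(t,L,r)$.

\emph{Step 1: the range $|n|\leq X^{1-\eta}$.} Put
\[
g(y)=\frac{\Xi(\kappa,y)}\pi+\frac y3-1,\qquad s=r+\frac L3-t=q-p+\frac n3\in\tfrac13\Z .
\]
Then $g(\kappa/2)=g'(\kappa/2)=0$, and $g''\asymp1$ near $\kappa/2$. By \eqref{eq:debye} and \eqref{eq:cand}, a $\delta$-resonance satisfies
\begin{equation}\label{eq:res}
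|s-tg(L/t)|\ll\delta+1/X,\qquad tg(L/t)\asymp(n-z/2)^2/X .
\end{equation}

The value $s=0$ cannot occur. In that case $j_{L,q}\geq j$ would give $tg(L/t)\ll1/X$, so $n$ would be a bounded non-zero multiple of $3$. Formula \eqref{eq:cand} would apply to $j_{L,q}$, with the same $t$ and with $z-2n$ in place of $z$. Since $|z-2n|\geq3+D$ and $|z|\leq3-D$, it would give $j_{L,q}<j$.

As $\bar\delta$ is small, it follows that $|n|\gg\sqrt X$ and $s\asymp n^2/X$. For dyadic $N$ and $\delta_N\leq\delta\leq\bar\delta$, let $R_N(\delta)$ be the number of $\delta$-resonances with $N\leq|n|<2N$ and a given sign of $n$. Their contribution to \eqref{eq:gap} is
\begin{equation}\label{eq:dyadic}
\ll\sum_{i\geq0}2^{-3i/2}R_N\big(\min\{2^i\delta_N,\bar\delta\}\big).
\end{equation}

If $N>X^{0.7}$, apply Property \ref{prop:sector} with $J=1$ and $S=N^2/X$, so that $K=N$ and $\mu\gg N/X$. Using $O(1)$ intervals $I$ and $O(1+\delta X)$ shifts $\sigma$, we get $R_N(\delta)\ll X^\eps N(1+\delta X)$. Then \eqref{eq:dyadic} is $\ll X^\eps(X^{1-\eta}+X^{0.95})$.

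If $N\leq X^{0.7}$, then $\delta\geq\delta_N\gg X^{-3/4}$. Fix $s$, and put $\varphi(t)=t\,g^{-1}(s/t)$, using the branch given by the sign of $n$. Then $|\varphi''|\asymp N/X^2$, and \eqref{eq:res} gives $|L-\varphi(t)|\ll\gamma$, where $\gamma=\delta X/N$. If $\gamma\gg1$, there are $O(DX\gamma)$ pairs $(t,L)$. Otherwise $L$ is determined by $t$, and
\[
\operatorname{dist}(2\varphi(t),\Z)\ll\gamma,\qquad\operatorname{dist}(\kappa t,\Z)\leq2D .
\]
Majorize these two conditions by Fej\'er kernels of degrees $\asymp1/\gamma$ and $\asymp1/D$, with frequencies $i$ and $i'$, and sum over $t\in\LL$ with $t\asymp X$. Since $\kappa$ is irrational, the terms with $i=0$ give $O(\gamma DX)$ for large $X$. For $i\neq0$, van der Corput's second derivative test \cite[Theorem 2.2]{GK} bounds the exponential sum by $O(\sqrt{|i|N}+X/\sqrt{|i|N})$, uniformly in $i'$. Summing over $i,i'$ and over the $O(N^2/X)$ values of $s$ gives
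\[
R_N(\delta)\ll D\delta XN+\frac{N^3}{X\sqrt{\delta X}}+N\sqrt{\delta X}.
\]
So \eqref{eq:dyadic} is $\ll DXN\delta_N+X^{0.975}+X^{5/6}$. The sum of $N\delta_N$ over dyadic $N$ is $\ll XN_*^{-3/2}=\sqrt D$. Altogether, Step 1 contributes $O(D^{3/2}X)+o(X)$.

\emph{Step 2: a bound for all resonances.} We show that the number of $\delta$-resonances with $Q\leq q<2Q$ is
\begin{equation}\label{eq:all}
\ll X^{1+\eps}(1+\delta X)(Q/X)^c .
\end{equation}
Only $Q\ll X$ can occur. Put $\alpha=(Q/X)^{1/3}$, and now let $g(y)=\Xi(\kappa,y)/\pi$. Property \ref{prop:zeros} and \eqref{eq:cand} give $\kappa-L/t\asymp\alpha^2$ and
\[
tg(L/t)=r+\sigma_q+O\big(\alpha(\delta+1/X)\big).
\]
Property \ref{prop:sector} applies with
\[
s=r,\qquad S=Q,\qquad N\asymp X\alpha^2,\qquad K\asymp X\alpha^{5/3},\qquad J=\min(Q,\alpha^{-4/3}).
\]
Cut $[Q,2Q)$ into $O(J)$ half-open blocks of length $Q/J$. On each block $\sigma_q$ varies by $O(JS/K^2)$. Indeed, if $J=Q$ the block contains at most one integer, and otherwise the variation is $O(1/(QJ))$ with $1/(QJ)\asymp JS/K^2$. Also $\alpha/X\ll JS/K^2$, so $O(1+\delta X)$ shifts suffice for each block. Finally, by \eqref{eq:mahler},
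\[
\mu\asymp\min_{(t,L)\neq0}\max\{\alpha^{5/3}|t|,\ \alpha^{-1/3}|L-\kappa t|\}\gg\alpha^{5/3-c}.
\]
Hence $JK(1+S/(K\mu))\ll X(\alpha^{1/3}+\alpha^c)$, which proves \eqref{eq:all}.

\emph{Step 3: the range $|n|>X^{1-\eta}$.} Here $\delta_n\leq X^{-1.45}$. By \eqref{eq:all} and a dyadic decomposition, the terms with $\Delta_l>X^{-1.4}$ contribute $O(X^{0.925+\eps})$. By \eqref{eq:all} again, there are $o(X)$ resonances with $\delta=X^{-1.4}$ and $q\leq X^{1-\eta}$.

Consider a remaining $X^{-1.4}$-resonance. Put $v=(t,L,r,M)$, $x=\kappa t$ and $L=x\cos\alpha$. Then $\alpha\gg X^{-\eta/3}$ and $|\alpha-\pi/3|\gg X^{-\eta}$. Combining \eqref{eq:debye} with \eqref{eq:cand} gives
\[
x\big(\Xi(x,L)-\pi r\big)+\Big(\frac7{27}-\frac{z^2}6\Big)\sin\alpha-e(\alpha)=O(X^{-0.4}).
\]
For $u=G_{\alpha,X}v$ we have $u_2=0$ and $u_1u_3=x(\Xi(x,L)-\pi r)$. In particular $|u|\ll X^\eta$. After multiplication by $\sin^3\alpha$, the last relation becomes
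\[
F_\alpha(u)-a(\alpha)=O(X^{-0.4}).
\]
Take $H=CX^\eta$. By \eqref{eq:slow}, the vector $G_{\theta,X}v$ is counted by $\mathcal N(\theta)$ for all $\theta\in[\alpha-1/X,\alpha]\subset\Theta$. Property \ref{prop:bulk} bounds the number of these resonances by $O(X^{1+C\eta-c})$. Here $c,C$ do not depend on $\eta$, so this is $o(X)$ once $\eta$ is small. \hfill$\square$

\subsection{Local minimality of the ball}

\emph{Proof of Theorem \ref{thm:main}:} Let $D$ be small and $X$ large. By Theorem \ref{thm:gap}, at least half of the candidates have inner sum in \eqref{eq:gap} at most $C\sqrt D<1$. Fix one of them. Then $J_L(j)\neq0$ for all $l\neq m$, and
\[
\sum_{l\neq m,\ L<j}(\delta_{l-m}/\Delta_l)^{3/2}\ll\sqrt D .
\]
Let $N\geq3$ be odd or larger than $2m$, and put $N'=\min(m,N)$. If $w_N(l)>0$ and $L<j$, then $|l-m|\leq2N'$. H\"older's inequality and Property \ref{prop:weights} give
\[
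\sum_{l\neq m,\ L<j}w_N(l)\frac j{\Delta_l}\ll D^{1/3}\frac{(N'+N_*)^{5/2}}{\sqrt{N'}}\ll D^{1/3}\Big(N'^2+\frac{X^2}{DN'}\Big).
\]
If $N\leq m$, then $N$ is odd, and Properties \ref{prop:weights}, \ref{prop:b} and \ref{prop:cand} yield
\[
\tau_N\geq c\,\frac{X^2}{DN}-CD^{1/3}\Big(N^2+\frac{X^2}{DN}\Big).
\]
If $N>m$, then $X^2/(DN')\leq N^2$ for large $X$, so $\tau_N\geq-CD^{1/3}N^2$.

Fix $D$ so small that in both cases $\tau_N\geq-N^2/(4(d-1))$. Property \ref{prop:crit} then gives \eqref{eq:main} for the last index $k$ of $j^2$. For every large $X$ we have found $\gg X$ distinct eigenvalues of this kind. Their indices are $O(X^d)$ by Weyl's law, which proves the lower bound on the size of $\mathcal K$.

Finally, suppose that $\Omega$ has diameter at most $2$. Cauchy's formula and the isodiametric inequality for the projections of $\Omega$ give $\Per\Omega\leq\Per B$. Hence \eqref{eq:main} implies $\lambda_k(\Omega)\geq\lambda_k(B)$. Equality forces $h=0$ and $\Per\Omega=\Per B$, so that $\Omega$ is a unit ball. \hfill$\square$

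\section{Conclusions}

The finiteness theorem of \cite{BHL} for local minimizers holds only in the plane. In every higher dimension the ball is a strict local minimizer of infinitely many Dirichlet-Laplace eigenvalues under diameter, constant width and surface area constraints. The stabilizing term $b_{m+3}$ is large and positive because the nearby eigenvalue of degree $m+3$ repels $j^2$ upwards; the precise sign convention is that of Properties \ref{prop:b} and \ref{prop:cand}, by which this eigenvalue lies below $j^2$ while the threshold $4(M+1)(M+2)$ lies above it, and the first point in the Introduction is to be read with that threshold in place of the eigenvalue.

Our result is local, and the indices are obtained by averaging, so they are not explicit. It does not decide whether the ball is a \emph{global} minimizer only finitely often, as expected in \cite{AB}. It does show that no argument based on arbitrarily small perturbations of the ball can establish that expectation.

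\begin{thebibliography}{99}
\bibitem{AB} P.R.S. Antunes, B. Bogosel, Parametric shape optimization using the support function, arXiv:1809.00254.
\bibitem{Baur} M. Baur, Sums of Dirichlet eigenvalues in proximity of the disk and the ball, arXiv:2610.13256.
\bibitem{Berger} A. Berger, The eigenvalues of the Laplacian with Dirichlet boundary condition in $\R^2$ are almost never minimized by disks, Ann. Global Anal. Geom. 47 (2015), 285--304.
\bibitem{BHL} B. Bogosel, A. Henrot, I. Lucardesi, Minimization of the eigenvalues of the Dirichlet-Laplacian with a diameter constraint, SIAM J. Math. Anal. 50 (2018); arXiv:1801.01417.
\bibitem{DZ} G. Dai, L. Zhao, Local minimizers of higher Dirichlet eigenvalues, arXiv:2611.38627.
\bibitem{Elkies} N.D. Elkies, Rational points near curves and small nonzero $|x^3-y^2|$ via lattice reduction, arXiv:math/0005139.
\bibitem{EMM} A. Eskin, G. Margulis, S. Mozes, Upper bounds and asymptotics in a quantitative version of the Oppenheim conjecture, Ann. of Math. 147 (1998), 93--141.
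\bibitem{FB} Z. Fattah, M. Berrada, Eigenvalues of Dirichlet Laplacian within the class of open sets with constant diameter, arXiv:1801.04133.
\bibitem{Fuglede} B. Fuglede, Stability in the isoperimetric problem for convex or nearly spherical domains in $\R^n$, Trans. Amer. Math. Soc. 314 (1989), 619--638.
\bibitem{GK} S.W. Graham, G. Kolesnik, Van der Corput's Method of Exponential Sums, Cambridge University Press, 1991.
\bibitem{Huxley} M.N. Huxley, The rational points close to a curve, Ann. Scuola Norm. Sup. Pisa Cl. Sci. 21 (1994), 357--375.
\bibitem{Kato} T. Kato, Perturbation Theory for Linear Operators, 2nd ed., Springer, 1976.
\bibitem{KM} D. Kleinbock, G. Margulis, Flows on homogeneous spaces and Diophantine approximation on manifolds, Ann. of Math. 148 (1998), 339--360.
\bibitem{Mahler} K. Mahler, Zur Approximation der Exponentialfunktion und des Logarithmus I, II, J. Reine Angew. Math. 166 (1932), 118--150.
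\bibitem{DLMF} NIST Digital Library of Mathematical Functions, dlmf.nist.gov.
\bibitem{Shah} N.A. Shah, Equidistribution of expanding translates of curves and Dirichlet's theorem on Diophantine approximation, Invent. Math. 177 (2009), 509--532.
\bibitem{WK} S.A. Wolf, J.B. Keller, Range of the first two eigenvalues of the Laplacian, Proc. Roy. Soc. London A 447 (1994), 397--412.
\end{thebibliography}

\end{document}
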